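\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{Resilient batch estimation up to the observability limit, at an arithmetic cost independent of the outlier amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies batch state estimation for linear time-varying systems subject to process noise, dense measurement noise and at most $r$ arbitrary outliers, with $r$ known. Kircher, Bako, Blanco and Benallouch bounded the estimation error under a smallness condition on a resilience index. Trimming their cost replaces that condition by the necessary one, observability after any $2r$ samples are deleted, and frees their bound from the outliers. It also leads to a combinatorial problem. For homogeneous H\"older losses of a common degree, we solve this problem within a factor $1+\eta$. For a fixed state dimension $n$, the number of arithmetic operations is polynomial in the number of measurements, in $1/\eta$ and in a condition number of the system, whatever the data. It is polynomial in the horizon for every fixed time-invariant system. For convex powers of norms and for bounded noise, a variant attains the minimax gain within $1+\eta$ at every time and for every state component. The condition number cannot be dropped for $n=3$ unless $\mathrm{P}=\mathrm{NP}$, and an exponent linear in $n$ is necessary under the Exponential Time Hypothesis.
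\end{abstract}

\section{Introduction}

\paragraph{Context}
When the measurements of a plant travel through a network, some of them may be replaced by arbitrary values. An estimator is resilient if its error is controlled by the ordinary noise alone. We ask how many such outliers can be tolerated, with what error, and at what computational cost. The cost matters for security too: an attacker should not be able to stall the estimator by injecting larger values.

\paragraph{Related works}
Kircher, Bako, Blanco and Benallouch \cite{KBBB} estimate the trajectory of a Linear Time-Varying (LTV) system by minimizing a sum of losses. Their main theorem, recalled in Section~\ref{sec:res}, bounds the error when a resilience index $p_r$ is small. This hypothesis can fail for a single outlier in a stable scalar system. Moreover, their bound contains the outliers unless the output loss obeys the triangle inequality.

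It is classical that correcting $r$ errors requires a redundancy of $2r$ \cite{FTD,CHT}. It is also classical that an exhaustive search over the corrupted set has a near-optimal error, both in compressed sensing \cite{CDD} and in secure estimation \cite{PLP,NM}. With outliers at arbitrary times among $T$, there are $\binom Tr$ sets to try. Without process noise the problem is a regression in dimension $n$, where trimmed \cite{Rou} and saturated losses can be minimized in polynomial time for fixed $n$ \cite{Mount,Lauer}. Process noise raises the dimension to $nT$. The guarantees of \cite{CKMY} allow process noise, but concern a Gaussian model with randomly timed corruptions.

The closest algorithms come from quadratic optimization with indicator variables. The penalized problem is solved exactly on trees, which covers scalar states \cite{BFGK1}, and on more general graphs under a margin assumption \cite{BFGK2}. Additive approximation schemes exist for banded matrices \cite{GHL} and for bounded treewidth with cardinality constraints \cite{BC}. Their running time bounds grow polynomially with the ratio between the range of the data and the tolerance. Resilience needs a tolerance of the order of the dense noise, so the attacker controls that ratio.

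\paragraph{Contributions}
We take the losses of \cite{KBBB} and discard the $r$ largest output terms. The resulting error bound holds under the necessary observability condition and improves on that of \cite{KBBB}. This step adapts the classical argument just mentioned. The main contribution is that the improved bound can be reached without exhaustive search.
\begin{itemize}
\item For homogeneous H\"older losses of a common degree, we minimize the trimmed cost within a factor $1+\eta$, discarding no more than $r$ samples (Theorem~\ref{th:main}). For fixed $n$, the operation count is polynomial in the number of measurements, $1/\eta$ and a condition number $\chi$, uniformly in the data. For a fixed time-invariant system, $\chi$ is polynomial in $T$ for all admissible $r$.
\item For convex powers of norms and for bounded noise, a variant with the same type of cost attains the minimax gain of each entry of the trajectory within $1+\eta$ (Theorem~\ref{th:minimax}).
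\item Approaching the minimax gain within any constant factor is NP-hard for $n=3$ when $\chi$ is unrestricted. Under the Exponential Time Hypothesis (ETH), it needs an exponent linear in $n$ even when $\chi\le 2T$ (Theorem~\ref{th:hard}).
\end{itemize}
There is a price compared with the convex estimators of \cite{KBBB}: the budget $r$ must be supplied, and the cost is exponential in $n$.

Our algorithm combines dynamic programming on a grid, as in \cite{BC}, with successive rescaling, as in \cite{HS}, and maximum-volume bases, as in \cite{AK}. The step that removes the outlier amplitudes is a count of the scales that the residual can visit (Lemma~\ref{lem:loc}).

\paragraph{Outline}
Section~\ref{sec:prob} states the problem and Section~\ref{sec:est} defines the estimator. Section~\ref{sec:res} contains the main theorem and Section~\ref{sec:var} the minimax variant. Section~\ref{sec:num} treats the condition number and the lower bounds. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

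\paragraph{Notation}
For a vector or a matrix, $\|\cdot\|_\infty$ is the largest absolute value of an entry. The operator norm induced by this vector norm is $\|\cdot\|_{\rm ind}$. The columns of $Z\in\R^{n\times T}$ are $z_0,\dots,z_{T-1}$, and $z_{ti}$ is the $i$-th entry of $z_t$. The class $\mathcal K_\infty$ consists of the continuous increasing bijections of $\R_{\ge0}$. An \emph{operation} is an exact real arithmetic operation, comparison, power, or evaluation of a loss.

\section{The Resilient Estimation Problem}\label{sec:prob}

Let $T\ge2$, $\T=\{0,\dots,T-1\}$ and $\T'=\{0,\dots,T-2\}$. We observe the system
\begin{equation}\label{eq:sys}
\Sigma:\qquad x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+f_t,
\end{equation}
with $x_t\in\R^n$ and $y_t\in\R^{n_y}$. The noises $w_t$ and $f_t$ are unknown, and up to $r$ of the $f_t$ may be arbitrarily large. The matrices $X$ and $Y$ collect the states and the outputs, and $m=Tn_y$ is the number of scalar measurements. We write $\Theta x\in\R^{n\times T}$ for the noise-free trajectory starting at $x$. Its output at time $t$ is $M_tx$, where $M_0=C_0$ and $M_t=C_tA_{t-1}\cdots A_0$.

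\begin{definition}
The system is \emph{$k$-redundantly observable} if, for every $\I\subset\T$ with $|\I|\le k$, the rows of the matrices $M_t$, $t\notin\I$, span $\R^n$.
\end{definition}

This property implies $n\le m$, which we use in the operation counts.

\paragraph{Problem}
Given $\Sigma$, $r$ and $Y$, estimate $X$ so that both the error and the number of operations are bounded independently of the $r$ largest $f_t$.

\section{Trimmed optimization approach to resilient state estimation}\label{sec:est}

\subsection{The state estimator}

Fix $\lambda>0$ and losses $\phi:\R^n\to\R_{\ge0}$ and $\psi:\R^{n_y}\to\R_{\ge0}$. For a set $\I\subset\T$ of discarded samples, let
\begin{equation}\label{eq:V}
V_\I(Y,Z)=\lambda\sum_{t\in\T'}\phi(z_{t+1}-A_tz_t)+\sum_{t\in\T\setminus\I}\psi(y_t-C_tz_t).
\end{equation}
A subscript $[k]$ always denotes the minimum over $|\I|\le k$. For instance, $V_{[k]}=\min_{|\I|\le k}V_\I$. The size of the dense noise is
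\[
\beta_k=V_{[k]}(Y,X),
\]
that is, $\lambda\sum_t\phi(w_t)$ plus the $T-k$ smallest values of $\psi(f_t)$.

The estimator of \cite{KBBB} minimizes $V_\emptyset$. It also allows nonsingular weights $W_t$ and $V_t$ inside the two losses. Replacing $x_{t+1}$ by $W_tx_{t+1}$ and $y_t$ by $V_ty_t$ absorbs them into the system matrices, and we assume that this has been done.

\begin{definition}
For $\eta\ge0$, the \emph{trimmed estimator} is the set-valued map
\[
\mathcal E_{r,\eta}(Y)=\Big\{\hat X:\ V_{[r]}(Y,\hat X)\le(1+\eta)\inf_Z V_{[r]}(Y,Z)\Big\}.
\]
\end{definition}

\subsection{Well-definedness of the estimator}

Throughout, each $\xi\in\{\phi,\psi\}$ has the five properties used in \cite{KBBB}:
\begin{itemize}
\item (P1) $\xi(0)=0$ and $\xi(z)>0$ for $z\ne0$;
\item (P2) $\xi$ is continuous;
\item (P3) $\xi(-z)=\xi(z)$;
\item (P4) for some $q_\xi\in\mathcal K_\infty$, $\xi(z)\ge q_\xi(1/|s|)\,\xi(sz)$ for all $z$ and all $s\neq0$;
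\item (P5) for some $\gamma_\xi>0$, $\xi(z-z')\ge\gamma_\xi\xi(z)-\xi(z')$ for all $z,z'$.
\end{itemize}
Taking $z'=0$ shows that $\gamma_\xi\le1$. The running time bound needs one more property:
\begin{itemize}
\item (P6) $\phi$ and $\psi$ are positively homogeneous of the same degree $p>0$, and H\"older continuous with exponent $\alpha\in(0,1]$ on the cube $\|z\|_\infty\le1$.
\end{itemize}
The losses $\|z\|^p$, for any norm, and $\sum_i|z_i|^p$ satisfy (P1)--(P6). Under (P6), the description of the losses includes $p$, $\alpha$ and a constant $\Lambda\ge1$ such that, for $\ell\in\{\lambda\phi,\psi\}$ and $z,z'$ in the cube,
\begin{equation}\label{eq:Lambda}
\Lambda^{-1}\|z\|_\infty^p\le\ell(z)\le\Lambda\|z\|_\infty^p,\qquad
|\ell(z)-\ell(z')|\le\Lambda\|z-z'\|_\infty^\alpha .
\end{equation}

Given a norm $\|\cdot\|$ on $\R^{n\times T}$, put $h=\max\{q_\phi^{-1},q_\psi^{-1}\}$ and
\[
H_\I(Z)=\lambda\gamma_\phi\sum_{t\in\T'}\phi(z_{t+1}-A_tz_t)+\gamma_\psi\sum_{t\in\T\setminus\I}\psi(C_tz_t),
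\qquad D_k=\min_{\|Z\|=1}H_{[k]}(Z).
\]

\begin{lem}[Distance between two fits]\label{lem:two}
We have $D_k>0$ if and only if $\Sigma$ is $k$-redundantly observable. In that case, whenever $|\I\cup\I'|\le k$,
\begin{equation}\label{eq:two}
\|Z-Z'\|\le h\Big(\frac{V_\I(Y,Z)+V_{\I'}(Y,Z')}{D_k}\Big).
\end{equation}
\end{lem}

\begin{proof}
By (P1), $H_\I(Z)=0$ exactly when $Z=\Theta z_0$ and $M_tz_0=0$ for all $t\notin\I$. Continuity and compactness give the first claim.

Let $E=Z-Z'\ne0$. Properties (P3) and (P5) give $\gamma_\xi\xi(a-b)\le\xi(a)+\xi(b)$. Applying this term by term,
\[
H_{\I\cup\I'}(E)\le V_\I(Y,Z)+V_{\I'}(Y,Z').
\]
As in \cite[Lemma~2]{KBBB}, (P4) with $s=1/\|E\|$ gives $H_{\I\cup\I'}(E)\ge D_k\min\{q_\phi,q_\psi\}(\|E\|)$. The inverse of $\min\{q_\phi,q_\psi\}$ is $h$.
\end{proof}

Taking $Z'=0$ shows that the sublevel sets of $V_{[r]}(Y,\cdot)$ are bounded when $\Sigma$ is $r$-redundantly observable. The infimum is then attained, and $\mathcal E_{r,\eta}(Y)$ is nonempty for all $\eta\ge0$.

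\section{The resilience property of the trimmed estimator}\label{sec:res}

\subsection{Some notation for the analysis}

The peak residual of a trajectory is
\[
N_\I(Y,Z)=\max\Big\{\max_{t\in\T'}\|z_{t+1}-A_tz_t\|_\infty,\ \max_{t\in\T\setminus\I}\|y_t-C_tz_t\|_\infty\Big\}.
\]
It is a seminorm of the pair $(Y,Z)$ and is nonincreasing in $\I$. Hence
\begin{equation}\label{eq:tri}
N_{[2r]}(0,Z-Z')\le N_{[r]}(Y,Z)+N_{[r]}(Y,Z').
\end{equation}
Under (P6),
\begin{equation}\label{eq:VN}
\Lambda^{-1}N_\I^p\le V_\I\le2T\Lambda N_\I^p .
\end{equation}
Let $L$ be the largest of the numbers $1+\|A_t\|_{\rm ind}$ and $\|C_t\|_{\rm ind}$, so that $N_\I(0,U)\le L\|U\|_\infty$.

\begin{definition}[Condition number]
For a $2r$-redundantly observable system, $\chi$ is the least number $\ge1$ such that every $Z\in\R^{n\times T}$ can be written
\begin{equation}\label{eq:chi}
Z=\Theta x+U\quad\text{with}\quad L\|U\|_\infty\le\chi\,N_{[2r]}(0,Z).
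\end{equation}
\end{definition}

This number is finite, since $N_{[2r]}(0,\cdot)$ is a minimum of finitely many norms. No bound is imposed on $x$ in \eqref{eq:chi}. For this reason $\chi$ can be small even when the retained samples say very little about the initial state.

\subsection{Resilience to timewise sparse errors}

\begin{theorem}[Error bound and cost]\label{th:main}
Assume that $\Sigma$ is $2r$-redundantly observable and that the losses satisfy (P1)--(P5).
\begin{enumerate}
\item[(i)] For every $\eta\ge0$, every norm on $\R^{n\times T}$ and every integer $0\le k\le r$,
\begin{equation}\label{eq:main}
\|\hat X-X\|\le h\Big(\frac{(2+\eta)\beta_k}{D_{r+k}}\Big)\qquad\forall\hat X\in\mathcal E_{r,\eta}(Y).
\end{equation}
\item[(ii)] Assume also (P6) and $0<\eta\le1$. A deterministic algorithm, given $\Sigma$, $r$, $\eta$ and any $Y$, returns an element of $\mathcal E_{r,\eta}(Y)$ in at most
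\begin{equation}\label{eq:cost}
(\Lambda m\chi/\eta)^{cn}
\end{equation}
operations, where $c$ depends only on $p$ and $\alpha$. It is given neither $\chi$ nor any bound on the noises.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
We have $V_{[r]}(Y,\hat X)\le(1+\eta)\beta_r\le(1+\eta)\beta_k$. Apply \eqref{eq:two} to $\hat X$ and $X$, with sets attaining $V_{[r]}(Y,\hat X)$ and $V_{[k]}(Y,X)$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:alg}. We first compare \eqref{eq:main} with the earlier bound. The resilience index of \cite{KBBB} is
\[
p_r=\sup_{Z\ne0}\ \max_{|\I|=r}\ \frac{\sum_{t\in\I}\psi(C_tz_t)}{H_\emptyset(Z)} .
\]
Suppose that $\Sigma$ is observable, that exactly $r$ of the $\psi(f_t)$ exceed a given threshold, and that $p_r<1/(1+\gamma_\psi)$. Then \cite[Theorem~1]{KBBB} bounds the error of the minimizers of $V_\emptyset$ by
\begin{equation}\label{eq:old}
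h\Big(\frac{2\beta_r}{D_0[1-(1+\gamma_\psi)p_r]}+\delta\Big).
\end{equation}
Here $\delta\ge0$ is proportional to $1-\gamma_\psi$ and to the sum of the $r$ largest $\psi(f_t)$.

\begin{coro}[Comparison]
If $\Sigma$ is observable and $p_r<1/(1+\gamma_\psi)$, then $\Sigma$ is $2r$-redundantly observable and
\[
D_{2r}\ge D_0(1-2\gamma_\psi p_r)\ge D_0[1-(1+\gamma_\psi)p_r]>0 .
\]
Thus \eqref{eq:main}, with $k=r$ and $\eta=0$, is at most \eqref{eq:old} with $\delta$ deleted.
\end{coro}

\begin{proof}
A set $\I$ with $|\I|\le2r$ is covered by two sets of size $r$. Therefore
\[
H_\I(Z)=H_\emptyset(Z)-\gamma_\psi\sum_{t\in\I}\psi(C_tz_t)\ge(1-2\gamma_\psi p_r)H_\emptyset(Z).
\]
Use $\gamma_\psi\le1$ and Lemma~\ref{lem:two}.
\end{proof}

The standard two-point argument shows that little more can be gained.

\begin{prop}[Sharpness]\label{prop:sharp}
Consider any map from measurements to estimates.
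\begin{enumerate}
\item[(a)] If $\Sigma$ is not $2r$-redundantly observable, its error is unbounded over the instances with $\beta_r=0$.
\item[(b)] Otherwise, let $\phi$ and $\psi$ be $p$-th powers of norms with $p\ge1$, and take $\gamma_\phi=\gamma_\psi=2^{1-p}$ and $h(s)=s^{1/p}$. On some instance the error is nonzero and at least $\frac12h(2\beta_r/D_{2r})$.
\end{enumerate}
\end{prop}

\begin{proof}
Take any $Z$ and any $\I$ with $|\I|\le2r$. Split $\I$ into disjoint sets $\I_+$ and $\I_-$ of size at most $r$. Put $y_t=\pm C_tz_t/2$ on $\I_\pm$ and $y_t=0$ elsewhere. Discarding $\I_\mp$ gives
\begin{equation}\label{eq:pair}
V_{[r]}(Y,\pm Z/2)\le V_\I(0,Z/2),
\end{equation}
and the same holds with $N$ in place of $V$. Any estimate is at distance at least $\|Z\|/2$ from one of $\pm Z/2$.

For (a), choose $Z$ arbitrarily large with $V_\I(0,Z/2)=0$. For (b), choose $\|Z\|=1$ and $H_\I(Z)=D_{2r}$. The right side of \eqref{eq:pair} is then $D_{2r}/2$, so $h(2\beta_r/D_{2r})\le1$ for both trajectories.
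\end{proof}

\subsection{Computation of the estimate}\label{sec:alg}

From now on $\Sigma$ is $2r$-redundantly observable. The algorithm searches finite sets of trajectories built around a reference $\bar Z$.

Let $R\ge\tau>0$ and $\bar f_t=y_t-C_t\bar z_t$. A \emph{basis} $\mathcal B$ is a choice of $n$ independent rows among the $m$ rows of $M_0,\dots,M_{T-1}$. These rows form a matrix $M_{\mathcal B}$, and the matching entries of the $\bar f_t$ form a vector $\bar f_{\mathcal B}$. A \emph{center} is a trajectory
\[
\bar Z+\Theta M_{\mathcal B}^{-1}(\bar f_{\mathcal B}+\zeta),
\]
where $\mathcal B$ is a basis and the entries of $\zeta$ are multiples of $\tau/(2n)$ in $[-2R,2R]$. An \emph{offset} is a matrix in $\R^{n\times T}$ whose entries are multiples of $\tau/(2L)$ in $[-R/L,R/L]$. Let $\mathcal G(\bar Z,R,\tau)$ be the set of all sums of a center and an offset.

\begin{lem}[Grid search]\label{lem:grid}
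\begin{enumerate}
\item[(a)] Let $|\I|\le2r$ and $Z=\bar Z+\Theta x+U$, with $L\|U\|_\infty\le R$ and $N_\I(Y,Z)\le R$. Then some $Z'\in\mathcal G(\bar Z,R,\tau)$ satisfies
\begin{equation}\label{eq:close}
N_\I(0,Z'-Z)\le\tau .
\end{equation}
Its offset is obtained by rounding the entries of $U$ toward zero.
\item[(b)] For $k\le2r$, each of $V_{[k]}(Y,\cdot)$ and $N_{[k]}(Y,\cdot)$ can be minimized over $\mathcal G(\bar Z,R,\tau)$ in $(mR/\tau)^{O(n)}$ operations. This remains true if the center or some entries of the offset are prescribed.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $t\notin\I$ we have $y_t-C_tz_t=\bar f_t-M_tx-C_tu_t$, so $\|M_tx-\bar f_t\|_\infty\le2R$. The rows of these $M_t$ span $\R^n$. Choose among them a basis $\mathcal B$ that maximizes $|\det M_{\mathcal B}|$. By Cramer's rule, each of these rows is a combination of the rows of $M_{\mathcal B}$ with coefficients in $[-1,1]$.

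Round the entries of $M_{\mathcal B}x-\bar f_{\mathcal B}$ toward zero to multiples of $\tau/(2n)$. This gives an admissible $\zeta$. The vector $x'=M_{\mathcal B}^{-1}(\bar f_{\mathcal B}+\zeta)$ satisfies $\|M_{\mathcal B}(x'-x)\|_\infty\le\tau/(2n)$. Hence $N_\I(0,\Theta(x'-x))\le\tau/2$. The rounded offset $U'$ satisfies $N_\I(0,U'-U)\le\tau/2$. Take $Z'=\bar Z+\Theta x'+U'$.

(b) There are at most $m^n(8nR/\tau+1)^n$ centers. A column of an offset takes $g\le(4R/\tau+1)^n$ values. Fix a center $Z^c$ and form a layered graph with nodes $(t,u,j)$. Here $u$ is column $t$ of the offset, and $j\le k$ counts the samples discarded up to time $t$. For $d\in\{0,1\}$, the edge from $(t-1,u',j-d)$ to $(t,u,j)$ has length
\[
\lambda\phi\big(z^c_t+u-A_{t-1}(z^c_{t-1}+u')\big)+(1-d)\,\psi\big(y_t-C_t(z^c_t+u)\big).
\]
A starting node $(0,u,d)$ carries the second term only. A shortest path through the layers minimizes $V_{[k]}$, and is found by examining $O(T(k+1)g^2)$ edges. For $N_{[k]}$, replace the losses by $\|\cdot\|_\infty$ and sums by maxima. Prescribing entries amounts to deleting nodes.
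\end{proof}

Using only Lemma~\ref{lem:grid}, Lemma~\ref{lem:eval} below computes a number $\bar\chi$ with $\chi\le\bar\chi\le2(n+1)\chi$. The algorithm begins with this computation.

\begin{lem}[Proximity]\label{lem:prox}
Suppose $N_{[r]}(Y,\bar Z)\le a$ and $0<\tau\le a$. For every $Z$ and $\I$ with $|\I|\le r$ and $N_\I(Y,Z)\le a$, some $Z'\in\mathcal G(\bar Z,2\bar\chi a,\tau)$ satisfies \eqref{eq:close}.
\end{lem}

\begin{proof}
By \eqref{eq:tri} and \eqref{eq:chi}, $Z-\bar Z=\Theta x+U$ with $L\|U\|_\infty\le2\chi a$. Apply Lemma~\ref{lem:grid}(a).
\end{proof}

This lemma lets us halve the peak residual repeatedly, until it is comparable to
\[
\epsilon^\star=\min_ZN_{[r]}(Y,Z).
\]
Halving alone takes a number of rounds that grows with the outliers, and it need not terminate when $\epsilon^\star=0$. We therefore refit after each round.

For $|\I|\le r$, let $\mu(\I)=\min_ZN_\I(Y,Z)$. Let $Z_\I$ minimize the sum of the squares of the scalar residuals that appear in $N_\I$. This is a linear least squares problem with at most $\sigma=T(n+n_y)$ residuals, so
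\begin{equation}\label{eq:ls}
N_\I(Y,Z_\I)\le\sigma\mu(\I).
\end{equation}

\paragraph{Localization procedure}
Start from $\I=\emptyset$ and $\bar Z=Z_\emptyset$, and repeat the following round.
\begin{enumerate}
\item Set $a=N_\I(Y,\bar Z)$. Stop if $a=0$.
\item Minimize $N_{\I'}(Y,Z')$ over $|\I'|\le r$ and $Z'\in\mathcal G(\bar Z,2\bar\chi a,a/4)$. Stop if the minimum exceeds $a/2$.
\item Replace $\I$ by $\I'$. Replace $\bar Z$ by whichever of $Z'$ and $Z_{\I'}$ has the smaller value of $N_{\I'}(Y,\cdot)$.
\end{enumerate}

\begin{lem}[Localization]\label{lem:loc}
For every $Y$, the procedure stops within $1+m^{n+1}(1+\log_2(3\chi\sigma))$ rounds. The final trajectory $\bar Z$ and the final value $a_0$ of $a$ satisfy
\begin{equation}\label{eq:loc}
\epsilon^\star\le N_{[r]}(Y,\bar Z)\le a_0\le4\epsilon^\star .
\end{equation}
\end{lem}

\begin{proof}
Let $Z^\star$ attain $\epsilon^\star$. In every round $\epsilon^\star\le a$. Lemma~\ref{lem:prox}, applied to $Z^\star$, shows that the minimum in step 2 is at most $\epsilon^\star+a/4$. A stop at step 2 thus implies $a<4\epsilon^\star$. A stop at step 1 gives $a=\epsilon^\star=0$. This proves \eqref{eq:loc}.

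To count the rounds, put $f_t^\star=y_t-C_tz^\star_t$ for all $t\in\T$. For $|\I|\le r$ define
\[
\omega(\I)=\max\Big\{\epsilon^\star,\ \min_{x\in\R^n}\max_{t\notin\I}\|f^\star_t-M_tx\|_\infty\Big\}.
\]
We claim that
\begin{equation}\label{eq:omega}
\mu(\I)\le\omega(\I)\le3\chi\mu(\I).
\end{equation}
The trajectory $Z^\star+\Theta x$ has process residuals at most $\epsilon^\star$ and output residuals $f^\star_t-M_tx$. This gives the first inequality. For the second, let $Z$ attain $\mu(\I)$ and note that $\epsilon^\star\le\mu(\I)$. By \eqref{eq:tri} and \eqref{eq:chi}, $Z=Z^\star+\Theta x+U$ with $L\|U\|_\infty\le2\chi\mu(\I)$. For $t\notin\I$,
\[
\|f^\star_t-M_tx\|_\infty=\|y_t-C_tz_t+C_tu_t\|_\infty\le(1+2\chi)\mu(\I),
\]
which proves \eqref{eq:omega}.

Next, $\omega$ takes few values. The min-max in its definition is at most $v$ exactly when certain convex subsets of $\R^n$, one for each retained scalar row, have a common point. By Helly's theorem, this happens if every subfamily of at most $n+1$ of them has a common point. So the min-max equals the min-max of some subfamily of at most $n+1$ rows. Since the $f^\star_t$ are fixed, $\omega$ takes at most $m^{n+1}$ values.

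At the start of each round, \eqref{eq:ls} and step 3 give $\mu(\I)\le a\le\sigma\mu(\I)$. By \eqref{eq:omega},
\[
\frac{\omega(\I)}{3\chi}\le a\le\sigma\,\omega(\I).
\]
The value of $a$ is at least halved from one round to the next. Each value of $\omega$ therefore occurs in at most $1+\log_2(3\chi\sigma)$ rounds with $a>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Compute $\bar\chi$ and run the localization procedure. If $a_0=0$, return $\bar Z$, whose trimmed cost is zero. Otherwise set
\[
a=(2T\Lambda^2)^{1/p}a_0,\qquad \tau=a\Big(\frac{\eta}{8^p(2T\Lambda^2)^2}\Big)^{1/\alpha}\le a,
\]
and return a minimizer of $V_{[r]}(Y,\cdot)$ over $\mathcal G(\bar Z,2\bar\chi a,\tau)$.

Let $(Z,\I)$ attain $V^\star=\min_ZV_{[r]}(Y,Z)$. By \eqref{eq:VN} and \eqref{eq:loc},
\[
\Lambda^{-1}(a_0/4)^p\le V^\star\le2T\Lambda a_0^p,\qquad N_\I(Y,Z)\le(\Lambda V^\star)^{1/p}\le a .
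\]
Lemma~\ref{lem:prox} provides a grid trajectory $Z'$ whose retained residuals differ from those of $Z$ by at most $\tau$. All these residuals have size at most $2a$. Homogeneity and \eqref{eq:Lambda} give
\[
V_\I(Y,Z')-V^\star\le2T\Lambda(2a)^p(\tau/a)^\alpha=\eta\Lambda^{-1}(a_0/4)^p\le\eta V^\star .
\]
Hence the output lies in $\mathcal E_{r,\eta}(Y)$.

Computing $\bar\chi$ takes $(m\chi)^{O(n)}$ operations. Each localization round needs one least squares solution and one search with $R/\tau=8\bar\chi$. The last search has $R/\tau=2\bar\chi\,[8^p(2T\Lambda^2)^2/\eta]^{1/\alpha}$. Lemmas~\ref{lem:grid}(b) and~\ref{lem:loc} now give \eqref{eq:cost}.
\end{proof}

\subsection{Resilience to attacks on individual sensors}

Take $\psi=\|\cdot\|_1$, as in \cite[Theorem~2]{KBBB}, and let $r$ count corrupted scalar measurements. In all definitions, let $\I$ range over subsets of $\T\times\{1,\dots,n_y\}$, and set the discarded entries of the output residuals to zero. Theorem~\ref{th:main} remains valid. The only change in the proof is in Lemma~\ref{lem:grid}(b). There $d$ ranges over $\{0,\dots,n_y\}$, and an edge discards the $d$ entries of the output residual that are largest in absolute value.

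\section{A variant with minimax gain}\label{sec:var}

The factor two left by Proposition~\ref{prop:sharp} disappears when errors are measured entry by entry. Let $B_\I$ be one of the following measures of the noise:
\begin{itemize}
\item $B_\I=V_\I^{1/p}$, where $\phi$ and $\psi$ are $p$-th powers of norms and $p\ge1$;
\item $B_\I=N_\I$, the bounded-noise model, for which we set $\Lambda=1$.
\end{itemize}
In both cases $B_\I$ is a seminorm of $(Y,Z)$. Define
\[
\kappa_{ti}=\max_{Z\ne0}\frac{|z_{ti}|}{B_{[2r]}(0,Z)} .
\]

\begin{theorem}[Entrywise minimax estimation]\label{th:minimax}
Let $\Sigma$ be $2r$-redundantly observable, let $B$ be as above, and let $0<\eta\le1$. From $\Sigma$, $r$, $\eta$ and $Y$, one can compute in $(\Lambda m\chi/\eta)^{O(n)}$ operations an estimate $\tilde X$ such that
\begin{equation}\label{eq:minimax}
|\tilde x_{ti}-x_{ti}|\le(1+\eta)\,\kappa_{ti}\,B_{[r]}(Y,X)\qquad\text{for all }X,\ t,\ i.
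\end{equation}
For no pair $(t,i)$ can any estimator guarantee this inequality with $1+\eta$ replaced by a number less than $1$.
\end{theorem}

\begin{proof}
For the lower bound, let $(Z,\I)$ attain $\kappa_{ti}$ and take $Y$ as in \eqref{eq:pair}. Both trajectories $\pm Z/2$ have noise at most $B_\I(0,Z)/2$. For one of them the error is at least $|z_{ti}|/2=\kappa_{ti}B_\I(0,Z)/2>0$.

For the upper bound, fix $(t,i)$. Write $\kappa=\kappa_{ti}$, $b(Z)=B_{[r]}(Y,Z)$ and $b^\star=\min b$. As in \eqref{eq:tri},
\begin{equation}\label{eq:int}
|z_{ti}-z'_{ti}|\le\kappa\,(b(Z)+b(Z'))\qquad\forall Z,Z'.
\end{equation}
Run the localization procedure. If $a_0=0$, then \eqref{eq:int} shows that $\tilde X=\bar Z$ suffices. Otherwise put
\[
\Gamma=2T\Lambda,\quad \vartheta=\eta/4,\quad a=\Gamma^2a_0/\vartheta,\quad \tau=\vartheta a_0/(4\Gamma^2),\quad \mathcal G=\mathcal G(\bar Z,2\bar\chi a,\tau).
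\]
Since $N_\I/\Gamma\le B_\I\le\Gamma N_\I$, we have $a_0/(4\Gamma)\le b^\star\le\Gamma a_0$.

Let $\tilde x_{ti}$ minimize $u\mapsto\max_{Z\in\mathcal G}|u-z_{ti}|/b(Z)$. By \eqref{eq:int}, the intervals with midpoint $z_{ti}$ and radius $\kappa b(Z)$ meet pairwise, so they have a common point. Thus
\begin{equation}\label{eq:onG}
|\tilde x_{ti}-z_{ti}|\le\kappa b(Z)\qquad\forall Z\in\mathcal G.
\end{equation}

Suppose first that $b(X)\le b^\star/\vartheta$, and let $\I$ attain $b(X)$. Then $N_\I(Y,X)\le a$. Lemma~\ref{lem:prox} gives $Z'\in\mathcal G$ with $B_\I(0,Z'-X)\le\Gamma\tau\le\vartheta b^\star$. Hence $b(Z')\le b(X)+\vartheta b^\star$ and $|z'_{ti}-x_{ti}|\le\kappa\vartheta b^\star$. With \eqref{eq:onG} this yields
\[
|\tilde x_{ti}-x_{ti}|\le(1+2\vartheta)\kappa b(X).
\]
Suppose next that $b(X)>b^\star/\vartheta$. Apply the first case to a minimizer of $b$, and then use \eqref{eq:int}:
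\[
|\tilde x_{ti}-x_{ti}|\le(1+2\vartheta)\kappa b^\star+\kappa(b^\star+b(X))\le(1+4\vartheta)\kappa b(X).
\]
This proves \eqref{eq:minimax}.

To compute $\tilde x_{ti}$, minimize $b$ for each center and each value of entry $(t,i)$ of the offset, using Lemma~\ref{lem:grid}(b). This gives $(\Lambda m\chi/\eta)^{O(n)}$ pairs $(v_j,b_j)$, each consisting of a value of $z_{ti}$ and a least cost. The function to be minimized is $\max_j|u-v_j|/b_j$. Its minimizer is one of the points $(b_jv_l+b_lv_j)/(b_j+b_l)$, and we try them all.
\end{proof}

When the optimal gain and $r$ are bounded, the horizon enters the cost almost linearly.

\begin{coro}[Long horizons]
Fix $n$ and $n_y$, take $B=N$, and let $0<\eta\le1$. Suppose a number $G\ge1$ is known with $L\|Z\|_\infty\le G\,N_{[2r]}(0,Z)$ for all $Z$. Then \eqref{eq:minimax}, with $2+\eta$ in place of $1+\eta$, can be achieved in $O\big(T(r+1)^2(G/\eta)^{2n}\log(TG)\big)$ operations.
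\end{coro}

\begin{proof}
Now \eqref{eq:chi} holds with $x=0$ and with $G$ in place of $\chi$. Lemmas~\ref{lem:prox} and~\ref{lem:loc} therefore go through with $\bar\chi=G$, with the single center $\bar Z$, and with
\[
\omega(\I)=\max\big\{\epsilon^\star,\max_{t\notin\I}\|f_t^\star\|_\infty\big\}.
\]
This function takes at most $r+1$ values, so there are $O((r+1)\log(TG))$ rounds. Each costs $O(T(r+1)G^{2n})$ operations, the least squares equations being block tridiagonal. A last search with $R=2Ga_0$ and $\tau=\eta a_0/4$ gives $N_{[r]}(Y,\tilde X)\le(1+\eta)\epsilon^\star$. Apply \eqref{eq:int}.
\end{proof}

\section{On the numerical cost of resilience}\label{sec:num}

We first supply the evaluation of $\chi$ used by the algorithm. Its proof is in Appendix~\ref{app:eval}.

\begin{lem}[An estimate of $\chi$]\label{lem:eval}
For a $2r$-redundantly observable system, a number $\bar\chi\in[\chi,2(n+1)\chi]$ can be computed from $\Sigma$ and $r$ in $(m\chi)^{O(n)}$ operations.
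\end{lem}

\begin{lem}[Size of $\chi$]\label{lem:size}
Let $\Sigma$ be $2r$-redundantly observable.
\begin{enumerate}
\item[(a)] Under (P6), $\chi\le\max\{1,L(2T\Lambda/D_{2r})^{1/p}\}$, where $D_{2r}$ refers to the norm $\|\cdot\|_\infty$.
\item[(b)] If $Q\ge1$ bounds all the norms $\|A_t\cdots A_s\|_{\rm ind}$, $s\le t$, then $\chi\le LQT$.
\item[(c)] If $A_t=A$ for all $t$, then $\chi\le c_ALT^\nu$, where $c_A$ depends only on $A$. Here $\nu$ is the largest size of a Jordan block of $A$ with an eigenvalue of modulus one, and $\nu=0$ if there is none.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\|Z\|_\infty=1$, \eqref{eq:VN} gives $D_{2r}\le V_{[2r]}(0,Z)\le2T\Lambda N_{[2r]}(0,Z)^p$. Take $x=0$ in \eqref{eq:chi}.

(b) Take $x=z_0$. Each $u_t$ is then a sum of fewer than $T$ process residuals, each multiplied by a transition matrix.

(c) Let $P$ be the spectral projection of $A$ for the eigenvalues of modulus at most one, and let $P'=I-P$. The matrix $A$ is invertible on the range of $P'$. Given $Z$, put $e_s=z_{s+1}-Az_s$ and use the classical forward and backward splitting
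\[
u_t=\sum_{s=0}^{t-1}A^{t-1-s}Pe_s-\sum_{s=t}^{T-2}A^{t-1-s}P'e_s .
\]
Then $u_{t+1}-Au_t=e_t$, so $Z-U$ is noise-free. The Jordan form gives $\sum_{j<T}\|A^jP\|_{\rm ind}=O(T^\nu)$ and $\sum_{j\ge1}\|A^{-j}P'\|_{\rm ind}<\infty$.
\end{proof}

By (a), for fixed $n$, $L$ and losses, the cost \eqref{eq:cost} is polynomial whenever the constant $1/D_{2r}$ of the error bound is. Part (c) does not need even this.

\begin{coro}[Time-invariant systems]
Fix any pair $(A,C)$, stable or not, and fix losses as in Theorem~\ref{th:main}(ii) or Theorem~\ref{th:minimax}. The corresponding algorithm uses a number of operations polynomial in $T$ and $1/\eta$. The bound is uniform over all $Y$ and all $r$ for which the system is $2r$-redundantly observable.
\end{coro}

We now show that both $\chi$ and the exponent in \eqref{eq:cost} are needed. Let $\phi$ and $\psi$ be $\ell_1$ norms, with $\lambda=1$, $n_y=1$ and $B=V$. For a constant $K\ge1$, call an algorithm \emph{$K$-accurate} if it has the following property. Given rational $(\Sigma,r,Y)$ with $\Sigma$ $2r$-redundantly observable, it returns a number $\hat\theta$ such that
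\[
|\hat\theta-x_{01}|\le K\kappa_{01}V_{[r]}(Y,X)\qquad\forall X .
\]
Only the first entry of the initial state has to be estimated. By \eqref{eq:int}, the algorithm of Theorem~\ref{th:main} is $(2+\eta)$-accurate.

\begin{theorem}[Lower bounds on the cost]\label{th:hard}
Fix $K\ge1$, and let $S$ be the bit length of the input.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no $K$-accurate algorithm runs in time polynomial in $S$, even for $n=3$ and $L\le3$.
\item[(b)] Under ETH, no $K$-accurate algorithm runs in time $S^{o(n)}$, even for $A_t=I$ and $L=2$, in which case $\chi\le2T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hard}. In (a) we have $\log\chi=O(T)$ by Lemma~\ref{lem:size}(b), so a running time polynomial in $S$ and $\log\chi$ is excluded too. Hardness was known for secure state reconstruction in growing dimension \cite{Mao}, and for cardinality-constrained feasibility at bounded pathwidth \cite{BC}. Theorem~\ref{th:hard} concerns the estimation error itself, so it also applies to estimators that minimize no cost function.

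\section{Examples}\label{sec:ex}

\paragraph{A stable scalar system}
Take $A=1/2$, $C=1$, $\phi=\psi=|\cdot|$ and unit weights. The trajectory $\Theta1$ shows that $p_1\ge1/(2-2^{1-T})>1/2$ for every $\lambda$. Hence \eqref{eq:old} covers no outlier.

The untrimmed estimator does fail here. Let $X=0$, $y_0=s\neq0$ and $y_t=0$ for $t>0$. Then $V_\emptyset(Y,\Theta s)<|s|=V_\emptyset(Y,0)$, so zero is not a minimizer. By homogeneity the error grows linearly in $|s|$. In contrast, Theorems~\ref{th:main} and~\ref{th:minimax} apply for all $r<T/2$, and taking $x=z_0$ in \eqref{eq:chi} gives $\chi\le3$.

\paragraph{The system simulated in \cite{KBBB}}
Take $T=100$ and
\[
A=\begin{pmatrix}0.7&0.45\\-0.5&1\end{pmatrix},\qquad C=\begin{pmatrix}1&2\end{pmatrix}.
\]
The numerical certificates in \cite{KBBB} cover $8$ outliers for the main estimator and $30$ for a constrained variant.

The eigenvalues of $A$ are nonreal, so $C$ annihilates no eigenvector. Their ratio $\varrho$ satisfies $\varrho+1/\varrho=208/185$. This is not an algebraic integer, so $\varrho$ is not a root of unity. Any two distinct samples therefore determine the state, and our theorems apply for all $r\le49$. By Proposition~\ref{prop:sharp}, no estimator handles $50$ worst-case outliers. The optimal gain may be large near this limit. The condition number $\chi$ stays bounded in $r$ and $T$, because $A$ is Schur stable.

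\section{Conclusion}\label{sec:conc}

For a known outlier budget $r$, trimming extends the bound of \cite{KBBB} to every $2r$-redundantly observable system and removes the outliers from it. For homogeneous H\"older losses of a common degree, the bound is reached within $1+\eta$ with an operation count that is bounded uniformly in the data. That count is polynomial in the horizon for each fixed time-invariant system. The exponents are large, and we have not implemented the algorithm. Its practical value for low-order plants remains to be assessed, as does the cost of the trimmed estimator for losses of different degrees.

\appendices

\section{Proof of Lemma~\ref{lem:eval}}\label{app:eval}

View $\Theta$ as an $nT\times n$ matrix. It has rank $n$. By enumeration, find a set $\mathcal J$ of $n$ rows with the largest absolute determinant. Cramer's rule gives $\|\Theta x\|_\infty\le n\|(\Theta x)_{\mathcal J}\|_\infty$. Define
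\[
\rho=\min\big\{N_{[2r]}(0,\Theta x+U):\ x\in\R^n,\ U_{\mathcal J}=0,\ L\|U\|_\infty=1\big\}.
\]
The minimum is attained and positive, because $N_{[2r]}(0,\cdot)$ is a minimum of norms and $\Theta x+U\ne0$. Taking $x=0$ gives $\rho\le1$.

Every $Z$ can be written $\Theta x+U$ with $U_{\mathcal J}=0$, so $\chi\le1/\rho$. Let $Z=\Theta x'+U'$ be any other decomposition. Then $U=U'+\Theta(x'-x)$ and $(\Theta(x'-x))_{\mathcal J}=-U'_{\mathcal J}$. Thus $\|U\|_\infty\le(n+1)\|U'\|_\infty$, and
\[
\chi\le1/\rho\le(n+1)\chi .
\]

For $\tau=1,\frac12,\frac14,\dots$, form $\mathcal G(0,1,\tau)$ with $Y=0$. Let $\rho_\tau$ be the minimum of $N_{[2r]}(0,\cdot)$ over its members whose offset vanishes on $\mathcal J$ and has an entry equal to $\pm1/L$. Computing $\rho_\tau$ takes at most $2nT$ applications of Lemma~\ref{lem:grid}(b). Rounding toward zero preserves the entries $0$ and $\pm1/L$, so Lemma~\ref{lem:grid}(a) gives $\rho\le\rho_\tau\le\rho+\tau$.

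Stop at the first $\tau$ with $\rho_\tau\ge2\tau$. This condition holds once $\tau\le\rho/2$, so the last $\tau$ exceeds $\rho/4$. At that point $\rho_\tau/2\le\rho\le\rho_\tau$. Hence $\bar\chi=2/\rho_\tau$ lies in $[1/\rho,2/\rho]$, and the total cost is $(m\chi)^{O(n)}$. \qed

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}

An \emph{instance} consists of nonempty finite sets of integers $S_1,\dots,S_d$. It is \emph{solvable} if $\sum_ja_j=0$ for some $a_j\in S_j$. Deciding this is NP-hard, since it includes Subset Sum. Under ETH, $d$-SUM on $\mathsf N$ integers of $O(d\log\mathsf N)$ bits, with $d<\mathsf N^{0.99}$, cannot be decided in time $\mathsf N^{o(d)}$ \cite{PW}. Our version with $d$ lists is equally hard, by color coding.

\paragraph{Reduction to a choice between two instances}
We use Selman's self-reduction argument \cite{Sel}. Suppose a procedure receives two instances with the same set sizes and selects the solvable one whenever exactly one is solvable. Given an instance, cover a non-singleton set $S_j$ by two subsets of size $\lceil|S_j|/2\rceil$, and keep the selected subinstance. This preserves solvability. After $\sum_j\lceil\log_2|S_j|\rceil$ steps all sets are singletons, and the answer is immediate.

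It is therefore enough to select between two instances $(S^0_j)$ and $(S^1_j)$ with $|S^0_j|=|S^1_j|$. Let $Q\ge1$ bound the absolute values of their elements, and put
\[
r=\sum_j(|S^0_j|-1),\qquad\Delta=Q+d .
\]
Let $J$ be the least integer with $2^J>4K(d+1)\Delta(2r+1)(1+dQ)$.

The \emph{tests} of instance $i$ are the following linear forms in variables $\theta,u^i_1,\dots,u^i_d$:
\[
u^i_j-a\theta\quad(1\le j\le d,\ a\in S^i_j),\qquad u^i_1+\dots+u^i_d .
\]
Each instance has $r+d+1$ tests. The tests of the first kind with given $i$ and $j$ form a \emph{group}.

\paragraph{The two systems}
A \emph{reading} of a linear form $g$ is a time step with $C_tz=g(z)/\Delta$ and $A_t=I$. An \emph{update} is a time step with $C_t=0$ whose matrix $A_t$ changes one coordinate as indicated. Both systems start by reading $2^{-J}$ times each coordinate, $2r+1$ times over. This preamble makes them $2r$-redundantly observable, whatever the instances.

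For (b), the state is $(\theta,u^0_1,\dots,u^0_d,u^1_1,\dots,u^1_d)$, so $n=2d+1$. After the preamble, each test is read once.

For (a), the state is $(\theta,u,s)$. After the preamble, do the following for $i=0$ and then for $i=1$.
\begin{enumerate}
\item Update $s\leftarrow0$.
\item For $j=1,\dots,d$: update $u\leftarrow0$, then update $u\leftarrow2u$ a total of $J$ times, and call the resulting value $u^i_j$. Read $u-a\theta$ for each $a\in S^i_j$. Update $s\leftarrow s+u$.
\item Read $s$, which stands for the sum test.
\end{enumerate}

In both systems, the measurement for a test of instance $i$ is $1/\Delta$ times its value at $\theta=1-i$ and $u^i_1=\dots=u^i_d=0$. All other measurements are zero. The inputs have polynomial length and obey the stated bounds on $L$. In (b), Lemma~\ref{lem:size}(b) gives $\chi\le2T$.

\paragraph{A solvable instance gives a good fit}
Let $(a_j)$ solve instance $i$. Take $\theta=i$, $u^i_j=(2i-1)a_j$ and $u^{1-i}_j=0$. These values match every test of instance $1-i$. In instance $i$ they match the sum and one test in each group. Discard the other $r$ tests.

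In (b), use the constant trajectory with these values. In (a), start from $(i,0,0)$, and inject the process noise $2^{-J}u^i_j$ into the coordinate $u$ at the corresponding update $u\leftarrow0$. Only the preamble and these injections contribute to the cost. In both cases we obtain $X$ with
\begin{equation}\label{eq:fit}
x_{01}=i,\qquad V_{[r]}(Y,X)\le2^{-J}(2r+1)(1+dQ).
\end{equation}

\paragraph{An unsolvable instance gives a small gain}
Suppose one of the two instances is unsolvable. Take any $Z$, let $e=V_{[2r]}(0,Z)$, and fix a discarded set attaining $e$. Put $\theta=z_{01}$. Let $u^i_j$ be the initial values of these coordinates in (b), and the values named in step 2 in (a).

The process residuals of $Z$ have total $\ell_1$ norm at most $e$. So the form read for a group test differs from $u^i_j-a\theta$ by at most $(1+Q)e\le\Delta e$. The form read for a sum test differs from $\sum_ju^i_j$ by at most $e$, since each residual entry contributes at most once. The form read at a retained sample has absolute value at most $\Delta e$. Hence every retained test has absolute value at most $2\Delta e$.

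At least $2(r+d+1)-2r=2d+2$ tests are retained. If two lie in the same group, subtracting them gives $|\theta|\le4\Delta e$, because their coefficients $a$ are distinct integers. Otherwise both sums and one test from each group are retained. In the unsolvable instance, these tests satisfy
\[
\sum_ju^i_j-\sum_j(u^i_j-a_j\theta)=\theta\sum_ja_j,\qquad\Big|\sum_ja_j\Big|\ge1 .
\]
In either case $|\theta|\le2(d+1)\Delta e$. Therefore
\begin{equation}\label{eq:gain}
\kappa_{01}\le2(d+1)\Delta .
\end{equation}

\paragraph{End of the proof}
If instance $i$ is the only solvable one, then \eqref{eq:fit}, \eqref{eq:gain} and the choice of $J$ force $|\hat\theta-i|<1/2$. Comparing $\hat\theta$ with $1/2$ thus performs the selection. The first system has $n=3$ in case (a), which gives NP-hardness. The system of case (b) has $n=2d+1$ and input length polynomial in $\mathsf N$, which gives the bound under ETH. \qed

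\end{document}
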